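# The critical drift strength for realising kernel perturbations of stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stochastic differential equation with unit additive noise and smooth drift, on $\mathbb T^d$ or, under dissipativity, on $\mathbb R^d$. Add to its time-one kernel a smooth, compactly supported perturbation which preserves mass and positivity. We ask how singular a time-dependent, compactly supported change of the drift must be in order to produce the new kernel exactly: everywhere on $\mathbb T^d$, and on any prescribed compact set in $\mathbb R^d$. We measure the strength of the singularity in weak $L^d$, uniformly in time and modulo bounded fields, so that $c/|x|$ has strength $c$. For $d\ge2$, strength $d/2$ always suffices. For $d\geq3$, no smaller strength suffices unless the perturbation lies in a meagre subspace, however small the perturbation is. On the torus, no nonzero perturbation localised in a proper compact subset comes from a bounded drift. We apply these results to the optimal response problem on the torus.

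## 1. Introduction

The statistical behaviour of a random dynamical system is governed by its transfer operator. Linear response describes the derivative of the stationary measure when this operator is perturbed; for stochastic differential equations (SDEs) see [HM, KLP]. The optimal response problem asks which perturbation changes the mean of a given observable fastest.

This problem was studied for finite Markov chains in [ADF] and for kernel operators on compact spaces in [AFG]. Del Sarto, Galatolo and Jain [DGJ] treated dissipative SDEs on $\mathbb R^d$ by perturbing the time-one kernel on a compact set. They point out that the perturbed operator may not belong to any SDE. The later work [DFGJN] therefore perturbs the drift itself, by bounded fields on the torus. It leaves open how the two approaches are related: can a kernel perturbation be produced by a force, and what kind of force does it take?

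This is a continuous version of Elfving's embedding problem [El]. For finite chains there are obstructions even with time-dependent rates [Go], and hidden states can be used to get round them [OKW]. For diffusions, Schrödinger bridges steer one initial law to one final law [Fö]. Here a single drift has to serve all initial points at once, without remembering where the particle started. The noiseless analogue is discussed in [Ra].

The answer lies in the theory of singular drifts. Drifts in $L^\infty_tL^p_x$ with $p>d$ give well-posed equations [KR], while uniqueness can fail for $p<d$ [LR]. On the borderline is the Hardy drift $-cx/|x|^2$, $d\ge3$. Solutions exist for all form-bounded drifts in the range corresponding to $c<(d-2)/2$ [KS]. For $c>d/2$ no solution starts from the origin [BFGM, KS].

We show that $d/2$ is the exact threshold for realising generic smooth kernel perturbations when $d\ge3$, and that it is attained. To our knowledge this threshold has not been identified before. Sufficiency requires a construction in which infinitely many singularities together have the norm of a single Hardy drift. Necessity requires a compactness estimate on the whole range $c<d/2$, beyond the range of [KS].

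## 2. Settings and Results

Let $d\ge2$, and let $\mathbb M$ be $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We study
$$dX_t=\big(b(X_t)+u(t,X_t)\big)dt+dW_t,\qquad t\in[0,1],\quad X_0=x, \tag{1}$$
under the following assumptions.

**A** (Smoothness) The field $b$ is $C^\infty$.

**B** (Dissipativity) If $\mathbb M=\mathbb R^d$, then $\langle b(x),x\rangle\le c_1-c_2|x|^2$ for some $c_1\in\mathbb R$, $c_2>0$.

For $u=0$ we write $L=\frac12\Delta+b\cdot\nabla$ for the generator, $P_t$ for the semigroup and $p_t(x,y)$ for its smooth positive density. We put $\kappa=p_1$.

A *control* is a Borel field $u(t,x)$ vanishing for $x$ outside a compact set. For bounded $u$, equation (1) has a pathwise unique strong solution [Ve], which is strong Markov. We call it the $u$-process and denote its transition operators by $P^u_{s,t}$.

For general $u$, a *solution* is a weak solution with $\int_0^1|u(t,X_t)|^2dt<\infty$ almost surely. By [LS, Chapter 7], its law has density
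$$\mathbf 1_{\{\int_0^1|v|^2dt<\infty\}}\exp\Big(\int_0^1v\cdot d\omega-\tfrac12\int_0^1|v|^2dt\Big),\qquad v=b+u, \tag{2}$$
with respect to Wiener measure, so it is unique. We call $u$ *admissible* if a solution exists for every $x$. Then $\kappa^u(x,\cdot)$ denotes the density of $X_1$.

With $\omega_d$ the volume of the unit ball, set
$$\|u\|_w=\sup_{t\in[0,1],\,\lambda>0}\lambda\Big(\frac{|\{|u(t,\cdot)|>\lambda\}|}{\omega_d}\Big)^{1/d},\qquad [u]=\inf_{u_0\text{ bounded}}\|u-u_0\|_w .$$
We call $[u]$ the *strength* of $u$.

Fix a compact set $D\subset\mathbb M$ with nonempty interior. Let $\mathcal G(D)$ be the Fréchet space of smooth functions $\dot\kappa$ on $\mathbb M\times \mathbb M$, supported in $D\times D$, with $\int\dot\kappa(x,y)dy=0$ for all $x$. Following [DGJ], consider
$$\kappa_\delta=\kappa+\delta\dot\kappa,\qquad\delta>0 .$$
An admissible control *realises $\kappa_\delta$ on a set $K$* if, for every $x\in K$, we have $\kappa^u(x,\cdot)=\kappa_\delta(x,\cdot)$ almost everywhere on $K$. From now on $K=\mathbb T^d$ on the torus, and $K$ is an arbitrary closed ball containing $D$ on $\mathbb R^d$.

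**Result 1** (Theorem 9). *Let $\dot\kappa\in\mathcal G(D)$ and suppose $\kappa_\delta>0$.*

1. *Some admissible control with $[u]\le d/2$ realises $\kappa_\delta$ on $K$. From every initial point, (1) has a strong solution, and $u$ is bounded along almost every path.*
2. *For small $\delta$, the control $u=u_\delta$ can be chosen with*
$$\|u_\delta\|_w\le\frac d2,\qquad \sup_t|\{u_\delta(t,\cdot)\ne0\}|\le C\delta,\qquad\sup_t\|u_\delta(t,\cdot)\|_p\le C_p\,\delta^{\frac1p-\frac1d}\quad(1\le p<d).$$
*The constants and the range of $\delta$ depend on $b,\dot\kappa,K$.*

**Result 2** (Theorem 13). *There is a meagre linear subspace $\mathcal V\subset\mathcal G(D)$ with the following property. Let $\dot\kappa\in\mathcal G(D)\setminus\mathcal V$ and $\delta>0$, and let an admissible $u$ realise $\kappa_\delta$ on $D$. Then $\sup_t\|u(t,\cdot)\|_p=\infty$ for every $p>d$. If $d\ge3$, then $[u]\ge d/2$.*

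Thus, for $d\ge3$, $\dot\kappa\in\mathcal G(D)\setminus\mathcal V$ and every $\delta>0$ with $\kappa_\delta>0$,
$$\min\{[u]:u\text{ realises }\kappa_\delta\text{ on }K\}=\frac d2 .$$
The minimum does not depend on $b$, $\dot\kappa$, $K$ or $\delta$. In particular, it does not tend to zero with the perturbation.

The space $\mathcal V$ contains the smooth perturbations of finite rank. For bounded controls on the torus we can exclude all local perturbations.

**Result 3** (Theorem 14). *Let $\mathbb M=\mathbb T^d$ and $D\neq\mathbb T^d$. If $u$ is bounded and $\kappa^u-\kappa$ vanishes outside $D\times D$, then $\kappa^u=\kappa$.*

Our controls depend on time, and they depend nonlinearly on $\delta$. On $\mathbb R^d$ we obtain equality on $K\times K$ and do not claim it on the whole space. For $d=2$ we determine the critical exponent $p=2$, but we do not prove that the constant $1$ is optimal.

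### Overview of the paper

Section 3 constructs a moving Hardy well which picks up a known amount of probability and delivers it to a chosen point. Section 4 superposes infinitely many such wells, on disjoint ranges of scales, and proves Result 1. Section 5 shows that weaker drifts force a fast decay of singular values, which gives Result 2. Section 6 proves Result 3 and returns to optimal response. The appendix states the known parabolic estimates that we use.

## 3. Hardy wells and couriers

Let $K^\varepsilon$ be the closed $\varepsilon$-neighbourhood of $K$, and let $\Omega=K^3$. On the torus these sets are all $\mathbb T^d$, and $x-y$ denotes a shortest representative. The symbol $O(r^\infty)$ means $O(r^n)$ for every $n$. For $a\ge0$ put
$$U_a(x)=-\frac d2\,\frac{x}{|x|^2}\,\mathbf 1_{\{|x|>a\}} .$$

**Definition 1** (Courier). Let $0<\rho<r<1/8$ and $0\le s<s+r^2<s'\le1$. Let $\gamma:[s,s']\to K^2$ be Lipschitz, equal to $z$ on $[s,s+r^2]$, with $\gamma(s')=w$. The *tube* of the courier has a *wide part* and a *narrow part*:
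$$[s,s+r^2)\times B(z,r),\qquad\{(t,x):s+r^2\le t\le s',\ |x-\gamma(t)|<\rho\}.$$
Its *core radius* is $a=\exp(-\rho^{-3})$. To *insert* the courier into a bounded control $v$ is to replace $v(t,x)$ by $U_a(x-\gamma(t))$ on the tube. The result is a bounded control $v^\rho$.

In this section $\rho\to0$ while all other data are fixed.

**Remark 2.** We use two facts repeatedly.

(i) Suppose that a process with a fixed bounded control is almost surely different from $z$ at time $s+r^2$. Then the probability that it meets the closure of the narrow part tends to $0$ with $\rho$. Indeed, $X_t-\gamma(t)$ is a Brownian motion with locally bounded drift. By Girsanov's theorem it does not hit $0$, since $d\ge2$.

(ii) If uniformly bounded functions $e_\rho$ tend to $0$ almost everywhere and $t>0$, then $P_te_\rho\to0$ uniformly on compact sets. This follows from dominated convergence and (A3).

### 3.1. Holding a particle

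The value $d/2$ enters the construction through the next lemma.

**Lemma 3.** *Start the $v^\rho$-process at a time $t_0\in[s,s']$, within distance $a$ of $\gamma(t_0)$. The probability that $|X_t-\gamma(t)|$ reaches $\rho$ by time $s'$ is $O(\rho)$, uniformly in the starting point and in $t_0$.*

*Proof.* Let $B$ bound $|b|+|\dot\gamma|$, with $b$ restricted to $\Omega$. Define
$$\mu(\xi)=\xi^{d-1}\max(\xi,a)^{-d}e^{2B\xi},\qquad F(0)=0,\qquad F'(\xi)=\frac2{\mu(\xi)}\int_0^\xi\mu .$$
The function $F(|y|)$ is $C^1$ with locally bounded second derivatives, so the Itô–Krylov formula applies. While $\xi=|X_t-\gamma(t)|<\rho$, the drift of $F(\xi)$ is at most
$$\tfrac12F''+\Big(\frac{d-1}{2\xi}-\frac d{2\xi}\mathbf 1_{\{\xi>a\}}+B\Big)F'=\frac{(\mu F')'}{2\mu}=1 .$$
The probability in question is therefore at most $(F(a)+1)/F(\rho)$. We have $F(a)\le a^2$. For $\xi\ge a$ we have $F'(\xi)\ge2\xi e^{-2B\xi}\log(\xi/a)$. Integrating over $[\rho/2,\rho]$ gives $F(\rho)\ge c/\rho$. ∎

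### 3.2. The effect of one courier

Assume that $v$ vanishes on $[s,s+\sigma)$, where $2r^2\le\sigma\le s'-s$. Let $Y$ be the diffusion with drift $b+U_0(\cdot-z)\mathbf 1_{B(z,r)}$, started at $x\ne z$ at time $0$. It is defined up to $T=\lim_{a\to0}T_a$, where $T_a$ is the hitting time of $\overline B(z,a)$. For bounded $\varphi$ set
$$H=P^v_{s+r^2,s'}\varphi,\qquad Q\varphi(x)=\varphi(w)\,\mathbb P_x(T\le r^2)+\mathbb E_x\big[H(Y_{r^2});\,T>r^2\big].$$

**Lemma 4.** *There are uniformly bounded functions $e_\rho$, independent of $\varphi$ and tending to $0$ almost everywhere, such that*
$$|P^{v^\rho}_{s,s'}\varphi-Q\varphi|\le e_\rho\,(\|\varphi\|_\infty+\operatorname{Lip}_\Omega\varphi).$$

*Proof.* After shifting time by $s$, the $v^\rho$-process equals $Y$ up to $T_a\wedge r^2$. The events $\{T_a\le r^2\}$ decrease to $\{T\le r^2\}$ as $a\to0$.

On $\{T_a\le r^2\}$, Lemma 3 shows that the process ends within $\rho$ of $w$, with conditional probability $1-O(\rho)$. On the complement, it continues from $Y_{r^2}\neq z$ as the $v$-process until it meets the closure of the narrow part. By Remark 2(i) and dominated convergence, the probability of such a meeting tends to $0$. ∎

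For $b=0$, $z=0$ and $r=1$ in $\mathbb R^d$, put
$$\varpi=\int_{\mathbb R^d}\mathbb P_x(T\le1)\,dx .$$
This number is finite by Gaussian tail bounds. It is positive because, in the unit ball, $|Y|$ is a one-dimensional Brownian motion with the negative drift $-1/(2|Y|)$.

**Lemma 5.** *Let $\bar r=r|\log r|$. Let $f$ be a probability density with $\|f\|_{C^1(\Omega)}\le A$, where $A\ge1$. For small $r$,*
$$\int f\,(Q\varphi-P^v_{s,s'}\varphi)\,dx=\varpi r^df(z)\big(\varphi(w)-H(z)\big)+O\big(\bar r^{\,d+1}\sigma^{-1/2}A\|\varphi\|_\infty\big).$$
*The implied constant and the range of $r$ depend only on $b$ and $\Omega$.*

*Proof.* Normalise $\|\varphi\|_\infty=1$. We have $P^v_{s,s'}\varphi(x)=\mathbb E_xH(X_{r^2})$, where $X$ is the uncontrolled process, driven by the same $W$ as $Y$. The function $H$ is the image under $P_{\sigma-r^2}$ of a function bounded by $1$. By (A3), $\operatorname{Lip}_\Omega H\le C\sigma^{-1/2}$.

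Except on an event of probability $O(r^\infty)$, the oscillation of $W$ on $[0,r^2]$ is at most $\bar r/4$. Then neither process can move by $\bar r/2$ within the annulus $r<|\cdot-z|<2\bar r$, where both have drift $b$. There are two cases.

- If $|x-z|>\bar r$, the processes coincide. Hence $Q\varphi(x)-P^v_{s,s'}\varphi(x)=O(r^\infty)$.
- If $|x-z|\le\bar r$, both stay in $B(z,2\bar r)$. Hence
$$Q\varphi(x)-P^v_{s,s'}\varphi(x)=\mathbb P_x(T\le r^2)\big(\varphi(w)-H(z)\big)+O(\bar r\sigma^{-1/2}).$$

In the second case, Girsanov's theorem shows that removing $b$ changes $\mathbb P_x(T_a\le r^2)$ by $O(r)$, uniformly in $a$. Letting $a\to0$ and using Brownian scaling, we get
$$\int_{B(z,\bar r)}\mathbb P_x(T\le r^2)\,dx=\varpi r^d+O(\bar r^{\,d+1}).$$
Finally, $f=f(z)+O(A\bar r)$ on $B(z,\bar r)$. ∎

## 4. Perturbations and exact realisation

Fix $\dot\kappa\in\mathcal G(D)$ and $\delta$ with $\kappa_\delta>0$. Constants in this section depend on $b,K,\dot\kappa,\delta$, and never on the controls already constructed. They are uniform for $\delta\in(0,\delta_0]$ whenever $\kappa_{\delta_0}\ge\kappa/2$.

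### 4.1. Intermediate kernels

For small $\tau>0$ put
$$\ell=\tau^{d+3},\qquad\eta=\ell^{2d^2}=\tau^E,\qquad E=2d^2(d+3),\qquad K_\tau=K^{\tau^{1/4}}.$$
Define
$$S_tF(x,y)=\iint p_t(x,z)F(z,w)p_t(w,y)\,dz\,dw,\qquad\mathcal A=L_x+L_y^* .$$
For smooth $F$ supported in $D\times D$ we have $\partial_tS_tF=S_t\mathcal AF$, and $S_tF\to F$ as $t\to0$. By (A1), also $|S_tF|\le C\|F\|_\infty$ on $\Omega\times\Omega$. Set
$$g_t=\delta\sum_{j=0}^{E+1}\frac{(-t\mathcal A)^j\dot\kappa}{j!},\qquad A_\tau=p_{1-2\tau}+g_\tau .$$
The kernel $A_\tau$ is our target for the transition from time $\tau$ to time $1-\tau$. It satisfies
$$\int A_\tau(z,w)dw=1,\qquad\int|A_\tau(z,w)|dw\le C,\qquad A_\tau=\kappa_\delta+O(\tau)\ \text{ on }\Omega\times\Omega .$$
Since $(\partial_t+\mathcal A)g_t=O(t^{E+1})$, differentiating $t\mapsto S_tg_{\tau/2+t}$ gives
$$S_{\tau/2}A_\tau=A_{\tau/2}+O(\tau^{E+2})\quad\text{on }\Omega\times\Omega. \tag{3}$$

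The distance from $K_{\tau/2}$ to the complement of $K_\tau$ is at least $c\tau^{1/4}$. Thus (A1) gives, for $x,y\in K_{\tau/2}$ and $t\in\{\tau/2,\tau\}$,
$$\int_{\mathbb M\setminus K_\tau}p_t(x,z)\,dz=O(\tau^\infty),\qquad\sup_{w\notin K_\tau}p_t(w,y)=O(\tau^\infty). \tag{4}$$
Consequently, if $\sup_z\int|F(z,w)|dw\le C$, the integral defining $S_tF(x,y)$ can be restricted to $K_\tau\times K_\tau$ with error $O(\tau^\infty)$.

We shall also need a way to complete densities. On $\mathbb R^d$, fix a point $w_*$ at distance $2$ from $K$. Suppose that $q=\kappa_\delta+O(\tau)$ on $K_\tau\times K_\tau$. For small $\tau$ we then have $q>0$ and $\int_{K_\tau}q(z,w)dw<1$, because $\kappa_\delta$ is continuous and positive everywhere. The *completion* of $q$ is the probability kernel $q(z,dw)$ obtained by placing the missing mass at $w_*$. On the torus, the densities that we use are positive and already have mass one, so completion does nothing.

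**Definition 6.** A bounded control $u$ is *$\tau$-accurate* if it vanishes outside $[3\tau/2,1-2\tau]\times\Omega$ and its transition density $M$ from time $\tau$ to time $1-\tau$ satisfies
$$|M-A_\tau|\le\tau\eta=\tau^{E+1}\quad\text{on }K_\tau\times K_\tau .$$

### 4.2. The inductive step

**Proposition 7.** *There is $\tau_0>0$ such that, for $\tau\le\tau_0$, every $\tau$-accurate control $u$ can be made $\tau/2$-accurate by inserting finitely many couriers in succession. Moreover:*

1. *They share a radius $r$, which depends only on $\tau$, is increasing in $\tau$, and satisfies $\varpi r^d\le\tau^{E+1}$.*
2. *Their wide parts occupy disjoint time intervals in $[3\tau/4,\tau]$. Couriers inserted later start earlier.*
3. *Each narrow radius can be taken smaller than any positive number determined by the preceding choices.*
4. *For $|x|\le1/\tau$, the $u$-process started at $(0,x)$ meets the closure of a new tube with probability at most $2\tau$.*

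*Proof.* *Step 1: the mass to be moved.* On $K_\tau\times K_\tau$ put
$$q=M+\eta^{-1}(A_\tau-M)=\kappa_\delta+O(\tau).$$
Complete $q$, and let $\Lambda(dz,dw)=\eta\,\mathbf 1_{K_\tau}(z)\,dz\,q(z,dw)$. Set
$$m=\eta\,\ell^{2d+1},\qquad\varpi r^d=m,\qquad\sigma=\ell^{2d+2}.$$

Partition the support of $\Lambda$ into at most $C\ell^{-2d}$ cells of diameter at most $\ell$. Choose a point in each cell and repeat it $\lfloor\Lambda(\text{cell})/m\rfloor$ times. This gives pairs $(z_j,w_j)$, $1\le j\le N\le C\ell^{-2d-1}$, such that
$$\Big|m\sum_j\Psi(z_j,w_j)-\int\Psi\,d\Lambda\Big|\le C\eta\ell\,\|\Psi\|_{C^1(\Omega\times\Omega)} \tag{5}$$
for all $\Psi$.

We have $r\le C\ell^{2d+2}$ and $|\log r|\le C|\log\ell|$. For small $\tau$ it follows that $2r^2\le\sigma$ and
$$N\sigma\le C\ell,\qquad\bar r^{\,d+1}\sigma^{-1/2}\le Cm\ell,\qquad N\bar r^{\,d}\sigma^{-d/2}\le C\ell^{d^2-d}|\log\ell|^d\le C\ell. \tag{6}$$

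Courier $j$ starts at $z_j$ at time $s_j=\tau-j\sigma$ and reaches $w_j$ at time $1-\tau$. Let $v_0=u$, and let $v_j$ be obtained by inserting courier $j$ into $v_{j-1}$. Then $v_{j-1}$ vanishes before time $s_j+\sigma$, and assertions 1 and 2 hold. We choose the narrow radii $\rho_j$ successively. Each requirement below only asks that $\rho_j$ be small enough, which gives assertion 3.

*Step 2: interactions between couriers.* Start the $u$-process at $(s_j+r^2,z_j)$, and let $i<j$. Up to time $3\tau/2$ this is the uncontrolled process. To meet the wide part of tube $i$, it must lie in $B(z_i,\bar r)$ at time $s_i$, apart from an event of probability $O(r^\infty)$. By (A1), such a meeting has probability at most $C\bar r^{\,d}\sigma^{-d/2}$.

The finitely many starting points $(s_j+r^2,z_j)$ are known in advance. By Remark 2(i), we can choose $\rho_i$ so that, for every $j>i$, the narrow part of tube $i$ is met with probability at most $\ell/N$. Summing over $i$ and using (6), we obtain
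$$\big|(P^{v_{j-1}}_{s_j+r^2,1-\tau}-P^u_{s_j+r^2,1-\tau})\varphi(z_j)\big|\le C\ell\|\varphi\|_\infty. \tag{7}$$

Similarly, the $u$-process from $(0,x)$ meets some wide part with probability at most $CN\bar r^{\,d}\tau^{-d/2}\le\tau$. By both parts of Remark 2, we can make the narrow parts contribute at most $\tau$, uniformly for $|x|\le1/\tau$. This proves assertion 4.

*Step 3: the new kernel.* Let $M_j$ be the transition density of $v_j$ from time $\tau/2$ to time $1-\tau/2$. In particular $M_0=S_{\tau/2}M$. For $x,y\in K_{\tau/2}$ put
$$\varphi=p_{\tau/2}(\cdot,y),\qquad h=P^u_{\tau,1-\tau}\varphi,\qquad\Psi(z,w)=p_{\tau/2}(x,z)\big(\varphi(w)-h(z)\big).$$
Since $u$ vanishes before $3\tau/2$, estimates (A1)–(A3) give
$$\|\varphi\|_\infty\le C\tau^{-d/2},\qquad\|\Psi\|_{C^1(\Omega\times\Omega)}\le C\tau^{-d-1}.$$

Let $f=p_{s_j-\tau/2}(x,\cdot)$, whose $C^1(\Omega)$ norm is $O(\tau^{-d/2-1})$. Then
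$$(M_j-M_{j-1})(x,y)=\int f\,\big(P^{v_j}_{s_j,1-\tau}\varphi-P^{v_{j-1}}_{s_j,1-\tau}\varphi\big).$$
By Lemma 4 and Remark 2(ii), for small $\rho_j$ we may replace $P^{v_j}_{s_j,1-\tau}\varphi$ by $Q\varphi$ with error at most $m\ell$, uniformly in $x,y$. We then apply Lemma 5.

In the main term of that lemma, (A2) and $|s_j-\tau|\le C\ell$ give
$$f(z_j)=p_{\tau/2}(x,z_j)+O(\ell\tau^{-d/2-1}).$$
Likewise, (7) and the time derivative bound in (A3) give
$$H(z_j)=h(z_j)+O(\ell\tau^{-d/2-1}).$$
Together with (6), these estimates yield
$$(M_j-M_{j-1})(x,y)=m\Psi(z_j,w_j)+O(m\ell\tau^{-d-1}).$$

Now sum over $j$. Using (5), $Nm\le C\eta$ and $\ell\tau^{-d-1}=\tau^2$, we find
$$M_N(x,y)=S_{\tau/2}M(x,y)+\int\Psi\,d\Lambda+O(\tau^{E+2}).$$
We have $h(z)=\int M(z,w)\varphi(w)dw$, and $\eta(q-M)=A_\tau-M$ on $K_\tau\times K_\tau$. Hence (4) gives
$$\int\Psi\,d\Lambda=S_{\tau/2}(A_\tau-M)(x,y)+O(\tau^\infty).$$
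By (3), $|M_N-A_{\tau/2}|\le C\tau^{E+2}$ on $K_{\tau/2}\times K_{\tau/2}$. This is at most $(\tau/2)^{E+1}$ for small $\tau$. Finally, $v_N$ vanishes outside $[3\tau/4,1-\tau]\times\Omega$. ∎

When $\delta$ is not small, the induction needs a starting point.

**Lemma 8.** *For every sufficiently small $\tau$ there is a $\tau/2$-accurate control.*

*Proof.* Let $q$ be the completion of $A_\tau|_{K_\tau\times K_\tau}$, and put $\Lambda=\mathbf 1_{K_\tau}(z)\,dz\,q(z,dw)$. Fix $\varepsilon>0$. There are finitely many disjoint closed balls $B_j=\overline B(z_j,r_j)\subset K_\tau$ and distinct points $w_j$ in the interior of $\Omega$ such that
$$\Big|K_\tau\setminus\bigcup_jB_j\Big|<\varepsilon,\qquad\Big|\sum_j\int_{B_j}\Psi(z,w_j)\,dz-\int\Psi\,d\Lambda\Big|\le\varepsilon\|\Psi\|_{C^1(\Omega\times\Omega)} .$$
To find them, divide $K_\tau$ by a fine grid and nearly fill each cell with much smaller balls. Then distribute these balls among small cells of the $w$ variable, in the proportions given by $\Lambda$.

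Since $d\ge2$, we can join $z_j$ to $w_j$ by Lipschitz paths $\gamma_j:[\tau,1-\tau]\to\operatorname{int}\Omega$ which are constant on $[\tau,2\tau]$ and never collide. Put $u=-\Theta\,(x-\gamma_j(t))$ on $B_j$ for $t\in[\tau,2\tau)$, and on $B(\gamma_j(t),\rho)$ for $t\in[2\tau,1-\tau]$. Here $\rho$ is small enough that these balls are disjoint and lie in $\Omega$. Put $u=0$ elsewhere.

Start the process at time $\tau$ in the interior of $B_j$. Until it leaves the $j$-th moving ball,
$$X_t-\gamma_j(t)=e^{-\Theta(t-\tau)}(X_\tau-z_j)+\int_\tau^te^{-\Theta(t-s)}\big((b(X_s)-\dot\gamma_j(s))ds+dW_s\big).$$
The integral tends to $0$ uniformly in $t$, in probability, as $\Theta\to\infty$. So the process stays in the moving ball with probability tending to one, and $X_{1-\tau}\to w_j$ in probability.

Take $\varepsilon$ small and then $\Theta$ large. By (4), the density from time $\tau/2$ to time $1-\tau/2$ equals $S_{\tau/2}A_\tau+O(\tau^{E+2})$ on $K_{\tau/2}\times K_{\tau/2}$. Now apply (3). ∎

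### 4.3. Passing to the limit

**Theorem 9.** *The assertions of Result 1 hold.*

*Proof.* Take a $\tau$-accurate control $u_0$ with $\tau\le\tau_0$. Lemma 8 provides one. For small $\delta$ we take instead $u_0=0$. In that case $|M-A_\tau|=|g_\tau|\le C_1\delta$ for some $C_1\ge1$, and we choose $\tau^{E+1}=C_1\delta$.

Proposition 7 produces $\tau_n$-accurate controls $u_n$, where $\tau_n=2^{-n}\tau$, $n\ge1$. Number all the couriers in order of insertion. Choose each narrow radius $\rho_j$ smaller than all the earlier core radii $a_i$. At a point lying in finitely many tubes, let $u$ be the eventual value of $u_n$. At all other points put $u=0$.

*The norm.* Let $u^\sharp$ be the restriction of $u$ to the union of the tubes. Then $|u-u^\sharp|\le|u_0|$. Fix $t$, and let $\rho_j(t)$ be the radius at time $t$ of each courier present at that time.

If couriers $i<j$ are both present, then courier $j$ is already in its narrow part, so $\rho_j(t)<a_i$. The intervals $(a_j,\rho_j(t))$ are therefore disjoint. Every nonzero value of $u^\sharp(t,\cdot)$ is a value of $U_0(\cdot-\gamma_j(t))$ on the annulus $a_j<|x-\gamma_j(t)|<\rho_j(t)$, for some $j$. Hence
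$$|\{|u^\sharp(t,\cdot)|>\lambda\}|\le\sum_j\Big|\Big\{a_j<|x|<\min\Big(\rho_j(t),\frac d{2\lambda}\Big)\Big\}\Big|\le\omega_d\min\Big(r,\frac d{2\lambda}\Big)^d,$$
where $r$ is the wide radius of the first stage. Thus $\|u^\sharp\|_w\le d/2$ and $[u]\le d/2$.

For small $\delta$ we have $u=u^\sharp$ and $r^d\le C\delta$. The last display then gives all the bounds in part 2, since it implies $\|u(t,\cdot)\|_p^p\le C_pr^{d-p}$ for $p<d$.

*The solution.* Fix $x\in\mathbb M$, and let $X^n$ be the $u_n$-process from $(0,x)$, with a common Brownian motion. By assertion 4 of Proposition 7 and the Borel–Cantelli lemma, almost surely $X^n$ avoids the closed tubes of the next stage for all large $n$. By pathwise uniqueness, the paths $X^n$ then coincide from some random index $n_0$ on.

Their common value $X$ is adapted and avoids every later tube. Thus $u(t,X_t)=u_{n_0}(t,X_t)$, which is bounded, and $X$ is a strong solution of (1). Moreover $\kappa^{u_n}(x,\cdot)\to\kappa^u(x,\cdot)$ in $L^1$.

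*The kernel.* By accuracy, (A1) and (4), on $K\times K$ we have
$$\kappa^{u_n}=S_{\tau_n}A_{\tau_n}+o(1)=\kappa+S_{\tau_n}g_{\tau_n}+o(1)\longrightarrow\kappa_\delta .$$
So $u$ realises $\kappa_\delta$ on $K$. ∎

## 5. The transfer operator below the critical strength

We prove the obstruction for a wider class of controls. These are the controls which satisfy, for all $t$ and all $\psi\in C_c^\infty(\mathbb M)$,
$$\|u(t,\cdot)\psi\|_2\le\beta\|\nabla\psi\|_2+C_0\|\psi\|_2,\qquad\text{with }\beta(d-2)<d. \tag{8}$$

**Lemma 10.** *Condition (8) holds if $d\ge3$ and $[u]<d/2$. It also holds if $d\ge2$ and $\sup_t\|u(t,\cdot)\|_p<\infty$ for some $p>d$.*

*Proof.* A bounded summand affects only $C_0$, so in the first case assume $\|u\|_w=c<d/2$. Let $\psi^*$ be the symmetric decreasing rearrangement of $\psi$. On $\mathbb R^d$, the Hardy–Littlewood, Hardy and Pólya–Szegő inequalities give
$$\|u\psi\|_2\le c\,\big\||x|^{-1}\psi^*\big\|_2\le\frac{2c}{d-2}\|\nabla\psi\|_2 .$$
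On the torus, apply this to $\chi_i\psi$, where the $\chi_i$ are supported in charts and $\sum\chi_i^2=1$, and sum the squares. In the second case, the Hölder and Gagliardo–Nirenberg inequalities give (8) with any $\beta>0$. ∎

### 5.1. Smoothing

The usual $L^\alpha$ energy estimates for the density, with $\alpha>1$, require $\beta<1$. We use a power $\alpha<1$, as in Moser's proof of the Harnack inequality [Mo]. This reaches exactly the range (8).

**Lemma 11.** *Consider a diffusion with unit noise on a flat torus, whose total drift $v$ is bounded and satisfies (8). For each integer $n\geq2$ there are a partition into equal cubes of side $\ell\ge n^{-C}$ and a time step $\epsilon\in[n^{-C},n^{-3}]$ with the following property.*

*For every starting point $(s,x)$ with $s\le1-1/n$, there is a time $t'\in\epsilon\mathbb Z\cap(s,s+2n^{-3}]$ at which the density is within $1/4$, in $L^1$, of a function constant on the cubes. The constant $C$ depends only on $\beta$, $C_0$ and the torus.*

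*Proof.* Since $\beta(d-2)<d$, we can choose $\alpha$ with
$$1-\tfrac2d<\alpha<1,\qquad\alpha\beta<1 .$$
For $t>s$, the density $f_t$ is a continuous positive weak solution of $\partial_tf=\frac12\Delta f-\operatorname{div}(fv)$ [Ar]. With $\psi=f^{\alpha/2}$, the chain rule and (8) give
$$\frac d{dt}\int f^\alpha=2(1-\alpha)\Big(\frac1\alpha\|\nabla\psi\|_2^2-\int\psi\,v\cdot\nabla\psi\Big)\ge c\|\nabla\psi\|_2^2-C\|\psi\|_2^2 .$$
By Jensen's inequality, $0\le\|\psi\|_2^2=\int f^\alpha\le C$. Integrating in time, we find $t\in(s,s+n^{-3})$ with $\|\psi_t\|_{H^1}\le Cn^{3/2}$.

Let $\bar\psi$ be obtained by averaging $\psi_t$ over the cubes. The exponent $2/\alpha$ is strictly below the Sobolev exponent. Interpolating between the Poincaré and Sobolev inequalities gives, for some $\theta>0$,
$$\|\psi_t-\bar\psi\|_{2/\alpha}\le C\ell^\theta n^{3/2}.$$
Also $\|\bar\psi\|_{2/\alpha}\le\|\psi_t\|_{2/\alpha}=1$. By Hölder's inequality, the step function $\bar f=\bar\psi^{2/\alpha}$ satisfies $\|f_t-\bar f\|_1\le C\ell^\theta n^{3/2}$, and it has mass at most one. Choose $\ell$ so that the error is at most $1/8$.

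Let $t'$ be the first point of $\epsilon\mathbb Z$ after $t$. Start at time $t$ from the uniform law on one cube. By time $t'$, Brownian motion changes this law by at most $C\sqrt\epsilon/\ell$ in $L^1$. The Brownian density stays below $\ell^{-d}$, and $\|v\|_2\le C$ by (8) with $\psi=1$. So the relative entropy of the Brownian law with respect to the drifted law is at most $C\epsilon\ell^{-d}$.

By Pinsker's inequality, the evolution from $t$ to $t'$ changes $\bar f$ by at most $C(\epsilon\ell^{-d})^{1/2}$. Choose $\epsilon\le n^{-3}$ so that this is at most $1/8$. The evolution is an $L^1$ contraction, so $\|f_{t'}-\bar f\|_1\le1/4$. ∎

### 5.2. Decay of singular values

We now iterate this fixed gain over many short steps. The same mechanism is used for elliptic and parabolic equations in [BL, KRS].

**Proposition 12.** *Let $u$ be admissible and satisfy (8). There is $C$ such that, for all $x_1,\dots,x_N\in D$ and all continuous $\varphi_1,\dots,\varphi_N$ bounded by $1$, the singular values $s_1\ge s_2\ge\cdots$ of the matrix $\big(\int\kappa^u(x_i,y)\varphi_j(y)dy\big)_{i,j}$ satisfy*
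$$s_k\le CN\exp(-k^{1/C}). \tag{9}$$

*Proof.* The truncations $u\mathbf 1_{\{|u|\le\lambda\}}$ satisfy (8) with the same constants. As $\lambda\to\infty$, their densities (2) converge in probability to that of $u$ on the event $\{\int|u|^2dt<\infty\}$. All these densities have integral one, so they converge in $L^1$ by Scheffé's argument. It therefore suffices to treat bounded $u$, with constants independent of $\|u\|_\infty$.

On $\mathbb R^d$, let $B(0,R)$ contain $D$ and the spatial support of $u$. Regard $B(0,R+2)$ as part of a large torus, with zero drift outside this ball. A cutoff shows that the total drift satisfies (8) on this torus, with the same $\beta$. The process is unchanged until it leaves $B(0,R+2)$. When $\mathbb M=\mathbb T^d$, read every ball below as $\mathbb T^d$.

Fix a large $n$, and for $0\le j\le n$ let
$$\Sigma_j=[0,j/n]\times\overline B(0,R+j/n).$$
For $j\ge1$, let $T_j$ be the first time at which $(t,X_t)\notin[0,j/n)\times B(0,R+j/n)$. Let $\Gamma_j(\zeta,\cdot)$ be the law of $(T_j,X_{T_j})$ for the space-time starting point $\zeta$. Norms of measures are total variation norms.

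Take $\zeta=(s,x)\in\Sigma_{j-1}$, and let $t'$ be given by Lemma 11. Then $t'<j/n$. To stop before $t'$, the process must cross a shell of width $1/n$, in which $u=0$, in time at most $2n^{-3}$. For large $n$ this has probability at most $1/8$. Hence
$$\|\Gamma_j(\zeta,\cdot)-(\delta_{t'}\otimes f_{t'}dx)\Gamma_j\|\le1/4 .$$

Let $V_j$ be spanned by the restrictions to $\Sigma_j$ of the measures $(\delta_t\otimes\mathbf 1_Idx)\Gamma_j$, where $t\in\epsilon\mathbb Z\cap[0,1]$ and $I$ is a cube of the partition. Then $\dim V_j\le n^C$. Since $\Gamma_j(\zeta,\cdot)$ is carried by $\Sigma_j$, it lies within $1/2$ of $V_j$.

If a Borel function $\varphi$ with $|\varphi|\le1$ annihilates $V_j$, it follows that $|\Gamma_j\varphi|\le1/2$ on $\Sigma_{j-1}$. By the Hahn–Banach theorem, every signed measure $\nu$ on $\Sigma_{j-1}$ therefore satisfies
$$\operatorname{dist}(\nu\Gamma_j,V_j)\le\tfrac12\|\nu\| .$$

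Apply this to the Dirac mass at $(0,x)$, with $x\in D$, and then to each successive remainder. We find that $\delta_{(0,x)}\Gamma_1\cdots\Gamma_n$ lies within $2^{-n}$ of a space of dimension at most $n^{C+1}$, which does not depend on $x$. By the strong Markov property, the same holds for the law of $X_1$.

Our matrix is thus within $2^{-n}$, entry by entry, of a matrix of rank at most $n^{C+1}$. Hence $s_k\le N2^{-n}$ for $k>n^{C+1}$. Together with $s_1\le N$, this gives (9). ∎

The constant in (9) depends only on $b$, $D$, the support of $u$ and the constants in (8). Since the test functions are continuous, (9) also holds for weak limits of kernels of bounded controls sharing these data. So the obstruction persists if solutions are defined by such regularisations.

**Theorem 13.** *The assertions of Result 2 hold.*

*Proof.* For $C\in\mathbb N$, let $\mathcal V_C$ consist of the $\dot\kappa\in\mathcal G(D)$ whose matrices $\big(\int\dot\kappa(x_i,y)\varphi_j(y)dy\big)$ satisfy (9). We require this for all $N$, all $x_i\in D$, and all continuous $\varphi_j$ supported in $D$ and bounded by $1$. Each $\mathcal V_C$ is closed. The union $\mathcal V=\bigcup_C\mathcal V_C$ is a linear subspace, by the inequality $s_{2k-1}(A+B)\le s_k(A)+s_k(B)$.

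Suppose that an admissible $u$ satisfying (8) realises $\kappa_\delta$ on $D$. Proposition 12, applied to $u$ and to $0$, shows that $\dot\kappa\in\mathcal V$. By Lemma 10, it remains to show that $\mathcal V$ is meagre. A proper subspace has empty interior, so it is enough to find one element outside $\mathcal V$.

Choose $e\in C_c^\infty(B(0,1))$ with $e(0)=1$, $|e|\le1$ and $\int e=0$. Choose disjoint balls $B(x_j,r_j)\subset D$ with $r_j=cj^{-2}$, and put
$$e_j(x)=e\Big(\frac{x-x_j}{r_j}\Big),\qquad\dot\kappa_*(x,y)=\sum_{j\ge1}\exp(-\log^2j)\,e_j(x)e_j(y).$$
The series converges in every $C^k$ norm, so $\dot\kappa_*\in\mathcal G(D)$. With the points $x_i$ and the functions $\varphi_j=e_j$, its matrix is diagonal, and $s_N\ge c'N^{-2d}\exp(-\log^2N)$. This violates (9) for every $C$. ∎

## 6. Bounded controls and optimisation of response

In this section $\mathbb M=\mathbb T^d$.

### 6.1. Local perturbations and bounded controls

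**Theorem 14.** *The assertion of Result 3 holds.*

*Proof.* All norms are $L^2$ norms. Let $G=P^u_{0,1}-P_1$, and let $B$ be a ball disjoint from $D$. By hypothesis, $P^u_{0,1}\varphi=P_1\varphi$ on $B$. The energy estimate gives $\|P^u_{t,1}\varphi\|\le C\|\varphi\|$. Applying (A4) to $P^u_{t,1}\varphi$, we obtain for every $k$
$$\|G\varphi\|\le C\|P_1\varphi\|^\theta\|\varphi\|^{1-\theta}\le C\big(2^{kA}\|P_1\varphi\|+2^{-k}\|\varphi\|\big),\qquad A=\frac{1-\theta}\theta .$$

Fix $f\in L^2$ and put $g=G^*f$. Then $g$ vanishes on $B$. By the last inequality and the Hahn–Banach theorem,
$$g=P_1^*\nu_k+e_k,\qquad\|\nu_k\|\le C2^{kA},\qquad\|e_k\|\le C2^{-k}.$$

The operator $L^*$ is a first-order perturbation of $\frac12\Delta$, so its semigroup is holomorphic in the right half-plane. Hence
$$F_k(z)=P^*_{1+z}(\nu_{k+1}-\nu_k)$$
is holomorphic and $O(2^{kA})$ for $|z|\le1/2$. On the segment $[0,1/2]$ it equals $P_z^*(e_k-e_{k+1})$, so there it is $O(2^{-k})$.

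In the disc slit along this segment, the harmonic measure of the slit seen from $-\varepsilon$ tends to $1$ as $\varepsilon\to0$. The two-constants theorem gives $\|F_k(-\varepsilon)\|\le C2^{-k/2}$ for some $\varepsilon>0$ independent of $k$. Therefore $P^*_{1-\varepsilon}\nu_k$ converges to a function $g'$, and $g=P_\varepsilon^*g'$.

Finally, apply (A4) to $t\mapsto P^*_{\varepsilon-t}g'$. Since $g=0$ on $B$, we get $g=0$. Thus $G=0$. ∎

### 6.2. Realising the optimal perturbation

Let $f_\delta$ be the invariant probability density of $\kappa_\delta$, and let $\phi$ be a smooth observable. Since $\kappa$ is bounded below, the unperturbed chain mixes exponentially. The response formula of [AFG, DGJ] then reads
$$\mathcal J(\dot\kappa):=\frac d{d\delta}\Big|_{\delta=0}\int\phi f_\delta=\iint f_0(x)\dot\kappa(x,y)\Phi(y)\,dx\,dy,\qquad\Phi=\sum_{n\ge0}P_n\Big(\phi-\int\phi f_0\Big).$$

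Consider the unit ball of the functions in $L^2(D\times D)$ with zero integral in $y$, and assume that $\mathcal J$ does not vanish identically on it. By the Cauchy–Schwarz inequality, the maximiser $\dot\kappa_{opt}$ of $\mathcal J$ on this ball is a multiple of
$$\mathbf 1_D(x)f_0(x)\,\mathbf 1_D(y)\Big(\Phi(y)-\frac1{|D|}\int_D\Phi\Big).$$

**Corollary 15.** *Under these assumptions:*

1. *If $D=\mathbb T^d$, then for small $\delta$ the kernel $\kappa+\delta\dot\kappa_{opt}$ is realised by a control as in Result 1(2). With this control extended periodically in time, the process at integer times has invariant density exactly $f_\delta$.*
2. *If $D\neq\mathbb T^d$ is a closed ball, no bounded control realises $\kappa+\delta\dot\kappa_{opt}$ on $\mathbb T^d$. Nevertheless, $\mathcal J(\dot\kappa_{opt})$ is the supremum of $\mathcal J$ over the directions in the unit ball which are realised as in Result 1(2).*

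*Proof.* In the first case $f_0$ and $\Phi$ are smooth, so Theorem 9 applies. In the second case, use Theorem 14, and then Theorem 9 together with the density of $\mathcal G(D)$ among the functions in $L^2(D\times D)$ with zero integral in $y$. ∎

## Appendix A. Recap of parabolic estimates

Let $\Omega\subset\mathbb M$ be compact and $0<t\le1$. There is $C=C(b,\Omega)$ such that, for $x\in\mathbb M$, $y\in\Omega$ and $0<R\le1$,
$$p_t(x,y)\le Ct^{-d/2}e^{-(|x-y|\wedge1)^2/(Ct)},\qquad\int_{|z-y|>R}p_t(y,z)\,dz\le Ce^{-R^2/(Ct)}. \tag{A1}$$
Furthermore,
$$|\nabla_xp_t|+|\nabla_yp_t|+|\partial_tp_t|\le Ct^{-d/2-1}\quad\text{on }\Omega\times\Omega, \tag{A2}$$
$$\sqrt t\,|\nabla P_t\varphi|+t\,|\partial_tP_t\varphi|\le C\|\varphi\|_\infty\quad\text{on }\Omega. \tag{A3}$$
Estimate (A1) is the Gaussian bound for bounded drifts [Ar], localised by stopping. Estimates (A2) and (A3) follow from the interior Schauder estimates [Fr]. They require no bound on the growth of $b$ at infinity.

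We also use the two-sphere one-cylinder inequality [EFV, Theorem 2(2)]. Suppose that
$$|\partial_tF+\tfrac12\Delta F|\le C_1(|F|+|\nabla F|)\quad\text{on }[0,16]\times B_4 .$$
Then, for some $C$ and $\theta\in(0,1)$ depending only on $C_1$ and $d$,
$$\|F(0)\|_{L^2(B_1)}\le C\|F(0)\|_{L^2(B_{1/2})}^\theta\|F\|_{L^2([0,16]\times B_4)}^{1-\theta}.$$
If the differential inequality holds on $[0,t_0)\times\mathbb T^d$, then rescaling and using a chain of balls gives, for every ball $B$,
$$\|F(0)\|_{L^2(\mathbb T^d)}\le C\|F(0)\|^\theta_{L^2(B)}\Big(\sup_{t<t_0}\|F(t)\|_{L^2(\mathbb T^d)}\Big)^{1-\theta}. \tag{A4}$$
Here $C$ and $\theta$ depend also on $B$ and $t_0$.
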